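# ROBUST SYSTEM IDENTIFICATION IN CLOSED LOOP: EXACT REGRET AND THE COST OF COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust least squares estimate (robust LSE) fits a linear system against the worst moment matrix in a Schatten ball. After $t$ samples, a radius of order $t^{-1/2}$ preserves the optimal identification rate, and this radius has also been recommended for online linear quadratic (LQ) control. We determine what it costs there. With radius $ct^{-\alpha}$, $0<\alpha<3/4$, the least regret that certainty equivalent control can reach over $T$ steps is asymptotic to $\kappa_\alpha c^{2/3}\sum_i\sigma_i(\Gamma)^{2/3}\,T^{1-2\alpha/3}$. Here $\kappa_\alpha$ depends only on $\alpha$, and $\Gamma$ is an explicit matrix. The lower bound holds system by system, even if the exploration is designed with knowledge of the system. Optimistic model selection does not improve the exponent. The recommended radius thus turns $\sqrt T$ regret into $T^{2/3}$ regret, and the schedules that avoid this loss fail to cover the true moment matrix.

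## 1 INTRODUCTION

Controllers for unknown systems are often built from a model fitted to a single trajectory. Anonymous (n.d.) proposes to fit this model by the robust LSE, which minimizes the worst squared error over a Schatten ball around the empirical moment matrix. That paper shows that the estimate is a regularized LSE. For stable systems under i.i.d. inputs, it shows that a radius $\widetilde O(t^{-1/2})$ covers the true moment matrix and gives error $\widetilde O(t^{-1/2})$. It then inserts the estimate into two online LQ algorithms and reports lower regret at horizon $1000$, without a regret analysis.

We ask whether robustness remains free once the estimate chooses the inputs. A good controller keeps $u_t$ close to $K^\star x_t$, so its data say little about some parameter directions. The Schatten ball does not shrink in those directions. Roughly, if the penalty has weight $\lambda$ and those directions receive energy $N$, the gain is biased by $\lambda/N$ and the regret is $N+T(\lambda/N)^2$. For $\lambda=\sqrt T$ this suggests $T^{2/3}$.

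This calculation leaves three questions open. The bias might not affect the gain. The moving gain creates excitation of its own, as large as the injected excitation. An optimistic algorithm does not use the estimate directly and might undo its bias. Our contributions settle these questions.

i. We identify the matrix $\Gamma$ through which robustness biases the gain. For every finite Schatten index of the penalty, it is nonzero for every stabilizable system with invertible $A^\star$ and $B^\star\ne0$.

ii. We find the optimal regret of certainty equivalence with the robust LSE, including the leading constant. Regret $\widetilde O(\sqrt T)$ is attainable exactly when $\alpha\ge3/4$, whereas coverage requires $\alpha\le1/2$.

iii. We prove a lower bound of the same order for optimistic algorithms centered at the robust LSE, with data-dependent radii and confidence widths.

### FURTHER LITERATURE REVIEW

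Regret $\widetilde O(\sqrt T)$ is attained by optimism (Abbasi-Yadkori & Szepesvári, 2011; Lale et al., 2022; Bartos et al., 2026) and by certainty equivalence with exploration (Mania et al., 2019; Simchowitz & Foster, 2020). Matching local minimax lower bounds are due to Simchowitz & Foster (2020) and Ziemann & Sandberg (2022). Recent work identifies structured or degenerate cases with smaller regret (Liu, 2026; Vignola et al., 2026). Our lower bounds concern a class of estimators. They exceed $\sqrt T$ polynomially and hold at each fixed system.

We use two ideas from this literature. One is that regret limits the information about directions hidden by the optimal gain (Simchowitz & Foster, 2020; Ziemann & Sandberg, 2022). The other is that the optimal gain and closed loop together determine the system (Polderman, 1986; Faradonbeh et al., 2020). The advantage of exploring at the start of a known horizon appears in Colin et al. (2023).

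That leakage biases a poorly excited adaptive controller is classical (Ioannou & Kokotović, 1984). Cohen et al. (2019) obtain $\widetilde O(\sqrt T)$ regret with a ridge weight of order $\sqrt T$, but center the penalty at an accurate preliminary estimate. The $\widetilde O(T^{2/3})$ upper bound of Dean et al. (2018) concerns robust controller synthesis. Lee et al. (2024) treat bias from a misspecified model, and Zhang et al. (2026) treat ridge penalties in offline LQ design. We know of no earlier regret lower bound or exact constant for a growing convex penalty.

### NOTATION

We write $\|\cdot\|_q$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Schatten, operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\sigma_i(\cdot)$ for singular values. The notation $\widetilde O$ hides powers of $\log T$. For a gain $K\in\mathbb R^{m\times n}$, let
$$L_K=\begin{bmatrix}I_n\\K\end{bmatrix},\qquad C_K=\begin{bmatrix}-K^\top\\ I_m\end{bmatrix},\qquad\text{so that } L_K^\top C_K=0 .$$

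## 2 PROBLEM STATEMENT

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=[x_t^\top\ u_t^\top]^\top$ and $\theta^\star=[A^\star\ B^\star]$. The system is
$$x_{t+1}=\theta^\star z_t+w_t,\qquad x_0=0,$$
with noise covariance $\Sigma_w\succ0$ and stage cost $x^\top Qx+u^\top Ru$, where $Q,R\succ0$.

For a stabilizable $\theta=[A\ B]$, let $P(\theta)\succ0$ solve the Riccati equation $P=Q+A^\top(P^{-1}+BR^{-1}B^\top)^{-1}A$. Define
$$H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad M=A+BK,\quad \Sigma=M\Sigma M^\top+\Sigma_w,\quad J=\operatorname{tr}(P\Sigma_w).$$
These are analytic functions of $\theta$ (Delchamps, 1984). The matrix $M$ is stable, it is invertible when $A$ is, and
$$RK+B^\top PM=0,\qquad P=Q+K^\top RK+M^\top PM=Q+A^\top PM. \tag{1}$$
From now on, $P,H,M,\Sigma$ without an argument are evaluated at $\theta^\star$, and $K^\star=K(\theta^\star)$. The regret is
$$\mathcal R_T=\sum_{t<T}e_t^\top He_t,\qquad e_t=u_t-K^\star x_t .$$
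Its expectation is the expected excess cost when the terminal cost is $x_T^\top Px_T$ (see Ziemann & Sandberg, 2022).

### 2.1 Robust Least Squares Estimate

Let $\widehat\Omega_t$ be the empirical second moment matrix of the vectors $(x_{k+1},z_k)$, $k<t$, and let $G(\theta)=[I\ \ {-\theta}]^\top[I\ \ {-\theta}]$. The robust LSE minimizes the maximum of $\operatorname{tr}(G(\theta)\Omega)$ over
$$\mathcal U_t=\{\Omega\succeq0:\|\Omega-\widehat\Omega_t\|_p\le\epsilon_t\}.$$
Let $1/p+1/q=1$. By Corollary 1 of Anonymous (n.d.), the estimate is
$$\widehat\theta_t\in\arg\min_\theta\ \sum_{k<t}|x_{k+1}-\theta z_k|^2+\lambda_t\psi(\theta),\qquad \lambda_t=t\epsilon_t,\quad \psi(\theta)=\|I+\theta\theta^\top\|_q . \tag{2}$$
The penalty $\psi(\theta)=\|[I\ \ \theta]\|_{2q}^2$ is convex and coercive. The case $q=1$ is ridge regression.

## 3 BIAS OF THE ROBUST LSE IN CLOSED LOOP

A perturbation of $\theta^\star$ of the form $EC_{K^\star}^\top$ does not change the trajectory under the optimal gain. The effect of the penalty in these directions is measured by the *bias matrix*
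$$\Gamma=\tfrac12H^{1/2}C_{K^\star}^\top\nabla\psi(\theta^\star)^\top PM\Sigma^{1/2}\in\mathbb R^{m\times n}. \tag{3}$$

**Proposition 1.** *(The bias does not vanish). Let $\theta^\star$ be stabilizable, with $A^\star$ invertible and $B^\star\neq0$. If $q<\infty$, then $\Gamma\ne0$. If $q=\infty$, then $\Gamma$ is defined and nonzero for almost every such $\theta^\star$. For $q=1$,*
$$\Gamma=-H^{1/2}\big(RK^\star+K^\star(P-Q)\big)\Sigma^{1/2}.$$

Each singular direction of $\Gamma$ will reduce to one scalar problem. For $0<\alpha<3/4$ and $\xi>0$, let $a_\xi$ be the unique bounded solution of
$$a(s)\left[\xi+\int_0^sa^2-\frac1s\Big(\int_0^sa\Big)^2\right]=s^{1-\alpha},\qquad 0<s\le1. \tag{4}$$
Here $a(s)$ is the rescaled gain error at time $sT$, and $\xi$ is the energy spent on initial exploration. The rest of the bracket is the excitation created by the movement of the gain. Define
$$F(\xi)=\xi+\int_0^1a_\xi^2,\qquad \kappa_\alpha=\inf_{\xi>0}F(\xi).$$
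The next result will imply that no other timing of the exploration does better.

**Proposition 2.** *(Comparison principle). Let $\Phi_r[a](s)=r-\int_s^1a^2-\frac1s(\int_0^sa)^2$. If a nonnegative $a\in L^2[0,1]$ satisfies $a\,\Phi_r[a]\ge s^{1-\alpha}$ almost everywhere, then $r\ge\kappa_\alpha$. Moreover,*
$$3(4-2\alpha)^{-2/3}\le\kappa_\alpha\le3(12-8\alpha)^{-1/3}.$$

In particular, $1.44<\kappa_{1/2}\le1.5$.

## 4 PERFORMANCE GUARANTEES

### 4.1 Assumptions

**A1.** The system $\theta^\star$ is stabilizable, $A^\star$ is invertible, and $\psi$ is differentiable at $\theta^\star$.

**A2.** The input is $u_t=K_tx_t+\eta_t$. The gain $K_t$ is measurable with respect to the information $\mathcal F_t$ available once $x_t$ is observed. Given $\mathcal F_t$, the exploration $\eta_t$ is centered and sub-Gaussian, with variance proxy at most a fixed constant.

**A3.** The noise $w_t\sim\mathcal N(0,\Sigma_w)$ is independent of $(\mathcal F_t,\eta_t)$.

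**A4.** The gains are arbitrary until a first update time, which is at most $T/\log T$. Consecutive update times are between $\log^2T$ and $T/\log^2T$ apart. At an update time $\tau$ the gain is set to $K(\widehat\theta_\tau)$, or to any value if $\widehat\theta_\tau$ is not stabilizable. It is held until the next update.

Differentiability in **A1** is automatic for $q<\infty$. The warm-up, the update times and the law of the exploration may depend on the data, on $T$, and on $\theta^\star$.

**Theorem 1.** *(Regret lower bound). Assume **A1**–**A4**, and let $\epsilon_t=ct^{-\alpha}$ with $c>0$ and $0<\alpha<3/4$. Put*
$$\mathcal C^\star=\kappa_\alpha\,c^{2/3}\sum_i\sigma_i(\Gamma)^{2/3}.$$
*For every $\zeta>0$, uniformly over policies,*
$$\mathbb P\left[\mathcal R_T\ge(\mathcal C^\star-\zeta)\,T^{1-2\alpha/3}\right]\ge1-O(T^{-2}).$$

The constant can be approached without knowing $\theta^\star$. Given a stabilizing gain $K_{\rm init}$ and parameters $\xi,\zeta>0$, consider the following policy.

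1. For $\lceil\sqrt T\rceil$ steps, use $K_{\rm init}$ and $\eta_t\sim\mathcal N(0,I)$. Let $\theta_1$ be the standard LSE. Let $H_1,\Gamma_1$ be the values of $H,\Gamma$ at $\theta_1$, using any subgradient of $\psi$, and set
$$\Xi=H_1^{-1/2}\big(\xi(c^2\Gamma_1\Gamma_1^\top)^{1/3}+\zeta I\big)H_1^{-1/2}.$$
2. For $\lceil T^{1-2\alpha/3}\log T\rceil$ steps, use $K(\theta_1)$ and $\eta_t\sim\mathcal N(0,\Xi/\log T)$. Skip this phase if $\theta_1$ is not stabilizable or $\|\Xi\|>\log T$.
3. From then on, set $\eta_t=0$ and update the gain to $K(\widehat\theta_t)$ every $\lceil\log^2T\rceil$ steps.

**Theorem 2.** *(Matching upper bound). Assume **A1** and **A3**, and let $\epsilon_t=ct^{-\alpha}$.*

*(i) If $0<\alpha<3/4$, this policy satisfies **A2** and **A4** for large $T$, and $\mathcal R_T/T^{1-2\alpha/3}$ converges in probability to a constant. As $\zeta\downarrow0$, this constant tends to $\mathcal C^\star F(\xi)/\kappa_\alpha$.*

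*(ii) If $\alpha\ge3/4$ and phase 2 is omitted, then $\mathcal R_T=\widetilde O(\sqrt T)$ with probability tending to one.*

Since $\inf F=\kappa_\alpha$, the constant in Theorem 1 is optimal. For example, take the scalar system with $A^\star=B^\star=Q=R=\Sigma_w=1$ and $\epsilon_t=t^{-1/2}$. Then $\Gamma\approx1.751$, and $\mathcal C^\star$ lies between $2.09$ and $2.18$.

**Corollary 1.** *(The cost of coverage). Assume **A1**–**A4** and $\Gamma\ne0$, and let $\epsilon_t=ct^{-\alpha}$ with $\alpha>0$. Regret $\widetilde O(\sqrt T)$ is attainable if and only if $\alpha\ge3/4$. If $\alpha>1/2$, every policy with finite second moments has $\mathbb P[\,\mathbb E\widehat\Omega_T\in\mathcal U_T]\to0$.*

## 5 OPTIMISTIC ONLINE CONTROL

The algorithms R-OFULQ and R-STABL of Anonymous (n.d.) place the robust LSE inside the methods of Abbasi-Yadkori & Szepesvári (2011) and Lale et al. (2022). We analyze the following form of this construction.

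Fix $\mu_0>0$, an integer $t_0\ge1$, and a compact set $\Theta$ of stabilizable systems with $\theta^\star$ in its interior. Let
$$V_t=\sum_{k<t}z_kz_k^\top,\qquad W_t=V_t+\mu I,\qquad \mu_0\le\mu\le T^{1-\alpha}.$$
The first update is at time $0$. After an update at $\tau$, the next is at the first $t\ge\tau+t_0$ with $\det W_t>2\det W_\tau$. At an update the gain becomes $K(\widetilde\theta_\tau)$, where $\widetilde\theta_\tau$ is any local minimizer of $J$ on
$$\{\theta\in\Theta:\|(\theta-\widehat\theta_\tau)W_\tau^{1/2}\|_F\le\beta_\tau\}.$$
If this set is empty, we put $\widetilde\theta_\tau=\widehat\theta_\tau$ and choose the gain as in **A4**.

**Theorem 3.** *(Optimism does not remove the bias). Assume **A1**–**A3**, $\Gamma\ne0$, $c>0$ and $0<\alpha<3/4$. Let the radii and widths be data-dependent, subject to*
$$ct^{-\alpha}\le\epsilon_t\le1/\log t,\qquad 0\le\beta_t\le\sqrt T/\log T\qquad(t\ge\sqrt T).$$
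*There is $c'>0$ such that, uniformly over these policies,*
$$\mathbb P\left[\mathcal R_T\ge c'\,T^{1-2\alpha/3}\right]\ge1-O(T^{-2}).$$

With $\alpha=1/2$, this covers radii with extra logarithmic factors, and radii whose constant is cross-validated over a fixed positive grid.

## 6 CONCLUDING REMARKS

A radius that is harmless under i.i.d. inputs changes the regret exponent in closed loop. The proofs of Theorems 1–3 use only that $\psi$ is finite, convex, coercive and differentiable at $\theta^\star$. They therefore apply, with the same formula (3), to lasso and nuclear norm penalties at their points of differentiability.

The results are asymptotic and do not contradict the gains reported at $T=1000$, where $T^{1/6}$ is only about $3.2$. Attaining $\mathcal C^\star$ uses the horizon, and Theorem 3 assumes exact local minimization. We have not treated singular $A^\star$ or updates at every step.

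## REFERENCES

Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Robust system identification: Non-asymptotic guarantees and connection to regularization. Manuscript, n.d.

M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, and M. N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938, 2026.

A. Cohen, T. Koren, and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.

K. Colin, H. Hjalmarsson, and X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. *IFAC World Congress*, 2023.

S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. *NeurIPS*, 2018.

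D. F. Delchamps. Analytic feedback control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 29, 1984.

M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. On adaptive linear-quadratic regulators. *Automatica*, 117, 2020.

P. A. Ioannou and P. V. Kokotović. Instability analysis and improvement of robustness of adaptive control. *Automatica*, 20, 1984.

S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar. Reinforcement learning with fast stabilization in linear dynamical systems. *AISTATS*, 2022.

B. D. Lee, A. Rantzer, and N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. *L4DC*, 2024.

Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

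J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 8, 1986.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

L. Vignola, M. Zeilinger, and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

S. Zhang, Z. Wang, and R. M. Jungers. On Tikhonov regularization for direct and indirect data-driven LQR control. arXiv:2604.23650, 2026.

I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

# A APPENDIX

## A.1 Proof of Proposition 1

We drop the stars. For $q<\infty$ we have $\nabla\psi=2Z\theta$, where $Z=\big((I+\theta\theta^\top)/\psi(\theta)\big)^{q-1}\succ0$. Hence
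$$\Gamma=H^{1/2}(B^\top-KA^\top)ZPM\Sigma^{1/2}.$$
By (1), $(B^\top-KA^\top)PM=-RK-K(P-Q)$, which gives the formula for $q=1$. We have $K=-H^{-1}B^\top PA\ne0$ and $P\succeq Q$, so the trace inner product of $RK+K(P-Q)$ with $K$ is positive. Thus $B^\top-KA^\top\ne0$. The other factors of $\Gamma$ are invertible, so $\Gamma\neq0$.

For $q=\infty$, let $Y=\theta\theta^\top$, let $b$ be the first column of $B-AK^\top$, and let $f(\theta)=\det[b,Yb,\dots,Y^{n-1}b]$. If $f(\theta)\ne0$, then $Y$ has simple eigenvalues and no eigenvector orthogonal to $b$. The formula for $\Gamma$ then holds with $Z=yy^\top$, where $y$ is the unit top eigenvector of $Y$, and $\Gamma\ne0$.

By the Riccati equation, the stabilizable systems with invertible $A$ are those with
$$A=(P^{-1}+BR^{-1}B^\top)^{1/2}\,O\,(P-Q)^{1/2},\qquad P\succ Q,\quad O\text{ orthogonal}.$$
They form two connected open sets, distinguished by the sign of $\det A$. Take $A=s\operatorname{diag}(\pm1,2,\dots,n)$ and $B=s^2\mathbf 1\mathbf 1^\top$. As $s\to0$, we have $Y/s^2\to\operatorname{diag}(1,4,\dots,n^2)$ and $b/s^2\to\mathbf 1$. By Vandermonde's formula, $f\ne0$ for small $s$. The analytic function $f$ is therefore nonzero almost everywhere on both sets. □

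## A.2 Proof of Proposition 2

For $\mathbf N_0\succ0$, consider the matrix form of (4):
$$\mathbf N(s)=\mathbf N_0+\int_0^s\mathbf D\mathbf D^\top-\frac1s\Big(\int_0^s\mathbf D\Big)\Big(\int_0^s\mathbf D\Big)^{\!\top},\qquad \mathbf D(s)=cs^{1-\alpha}\mathbf N(s)^{-1}\Gamma. \tag{5}$$
By Cauchy–Schwarz, the first right-hand side is always $\succeq\mathbf N_0$. On $\{\mathbf N\succeq\mathbf N_0\}$ the map $\mathbf N\mapsto\mathbf D$ is bounded and Lipschitz. Replacing $\mathbf N$ by $\mathbf N'$ therefore changes that right-hand side by $O(\int_0^s\|\mathbf N-\mathbf N'\|)$. Picard iteration and Gronwall's inequality give a unique bounded solution, continuous in $\mathbf N_0$. In particular, $F$ is well defined and continuous.

Let $a,r$ satisfy the hypothesis, so that $\Phi_r[a]\ge0$. Fix $r'>r$, and define $a^{(0)}=0$ and $a^{(j+1)}=s^{1-\alpha}/\Phi_{r'}[a^{(j)}]$. The map $\Phi_{r'}$ is decreasing on nonnegative functions. Induction gives
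$$0\le a^{(j)}\le a^{(j+1)}\le a\ \text{ a.e.},\qquad \Phi_{r'}[a^{(j)}]\ge r'-r .$$
The limit $a^{(\infty)}$ is bounded and solves (4) with
$$\xi=r'-\int_0^1(a^{(\infty)})^2=\lim_{s\downarrow0}\Phi_{r'}[a^{(\infty)}](s)>0.$$
Thus $\kappa_\alpha\le F(\xi)=r'$. Let $r'\downarrow r$.

For the upper bound, apply this to $a=ks^{1-\alpha}$ and $r=1/k+k^2/(3-2\alpha)$, and minimize over $k>0$.

For the lower bound, let $r=F(\xi)$ and $k=\int_0^1a_\xi$. Cauchy–Schwarz gives $\Phi_r[a_\xi]\le r-k^2$. Integrating (4) yields $k(r-k^2)\ge1/(2-\alpha)$. Minimizing the resulting bound on $r$ over $k$ gives the claim. □

## A.3 Preparatory Results

For $\Delta=[\Delta_A\ \Delta_B]$, write $\Delta_M=\Delta_A+\Delta_BK^\star$, so that $\Delta z_k=\Delta_Mx_k+\Delta_Be_k$. The first lemma restates the uniqueness result of Polderman (1986) and the derivative formula of Simchowitz & Foster (2020).

**Lemma 1.** *Let $\theta=\theta^\star+\Delta$ and $\delta=K(\theta)-K^\star$. As $\Delta\to0$,*
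$$H\delta=-\Delta_B^\top PM+O(\|\Delta_M\|+\|\Delta\|^2). \tag{6}$$
*Along any bounded sequence with $\Delta_M\to0$ and $\delta\to0$, we have $\|\Delta\|=O(\|\Delta_M\|+\|\delta\|)$.*

*Proof.* Differentiate (1), using $dM=\Delta_M+B^\star dK$. In the second identity the terms in $dK$ cancel, leaving
$$dP=M^\top dP\,M+\Delta_M^\top PM+M^\top P\Delta_M.$$
So $dP=O(\|\Delta_M\|)$, and the first identity gives (6).

A limit point of the sequence is stabilized by $K^\star$, has optimal gain $K^\star$, and has closed loop $M$. By (1), its Riccati solution is $P$ and $\Delta_B^\top PM=0$. Since $PM$ is invertible, it equals $\theta^\star$. Thus $\Delta\to0$, and (6) gives the bound. □

**A high-probability event.** Let $\delta_k=K_k-K^\star$, and let $x^\star_{k+1}=Mx_k^\star+w_k$ with $x_0^\star=0$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). If $\phi_k$ are predictable vectors, $\chi_k$ are conditionally $\sigma^2$-sub-Gaussian scalars and $\Pi_t=I+\sum_{k<t}\phi_k\phi_k^\top$, then with probability at least $1-T^{-2}$,
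$$\Big|\Pi_t^{-1/2}\sum_{k<t}\phi_k\chi_k\Big|^2\le\sigma^2\log(T^4\det\Pi_t)\quad\text{for all }t. \tag{7}$$

Let $\mathcal E_T$ be the event that:

- (7) holds for each coordinate of $w_k$ with $\phi_k=z_k$, and for each coordinate of $\eta_k$ with $\phi_k=x_k$ and with $\phi_k=\delta_kx_k$;
- on every interval in $[0,T]$ of length at least $\log^2T$, the averages of $x_k^\star x_k^{\star\top}$ and $w_kw_k^\top$ are within $(\log T)^{-1/4}$ of $\Sigma$ and $\Sigma_w$.

The process $x^\star$ is a stable filter of Gaussian noise. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), each interval fails with probability $\exp(-\Omega(\log^{3/2}T))$. Hence $\mathbb P[\mathcal E_T]\ge1-O(T^{-2})$ for every policy.

Below, limits are taken along arbitrary sequences of horizons, policies and outcomes in $\mathcal E_T$. Error terms are uniform in the time indices. Define
$$S_t=\sum_{k<t}w_kz_k^\top,\quad X_t=\sum_{k<t}x_kx_k^\top,\quad \bar\delta_t=\Big(\sum_{k<t}e_kx_k^\top\Big)X_t^{\dagger},\quad N_t=\sum_{k<t}e_ke_k^\top-\bar\delta_tX_t\bar\delta_t^\top .$$
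The matrix $N_t$ is the residual sum of squares in the regression of $u$ on $x$. It is therefore positive semidefinite and nondecreasing in $t$, and $\|N_t\|=O(\mathcal R_t)$.

**Lemma 2.** *Let $\sqrt T\le t\le T$ and $\mathcal R_t=O(T)$.*

*(a) We have $\sum_{k<t}\big(|x_k-x_k^\star|^2+|\delta_kx_k|^2\big)=O(\mathcal R_t+\log T)$ and $\|V_t\|=O(T)$. Also $X_t\succeq\frac t2\Sigma_w$ and $\|\bar\delta_t\|^2=O(\mathcal R_t/t)$. All partial sums of $\eta_kx_k^\top$ up to $t$ are $\widetilde O(\sqrt T)$.*

*(b) If $\lambda_t+\sigma_{\min}(V_t)\ge\log^2T$, then $\widehat\theta_t=O(1)$ and $(\widehat\theta_t-\theta^\star)V_t=S_t-\frac{\lambda_t}2g$ for a subgradient $g=O(1)$ of $\psi$ at $\widehat\theta_t$. If $\widehat\theta_t\to\theta^\star$, then $g\to\nabla\psi(\theta^\star)$.*

*(c) If matrices $\Delta,U$ satisfy $\Delta V_t=S_t-U$, then*
$$\Delta_M=-\Delta_B\bar\delta_t+O(\|U\|/t)+\widetilde O(t^{-1/2}), \tag{8}$$
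$$\Delta_BN_t=-U\,C_{K^\star+\bar\delta_t}+\widetilde O\big(\sqrt{1+\mathcal R_t}\big). \tag{9}$$

*Proof.* (a) The difference $x-x^\star$ is a stable filter of $e$, so its energy is $O(\mathcal R_t)$. This gives $\|V_t\|=O(T)$. Then (7) gives the bound on $\sum\eta_kx_k^\top$, and
$$\|S_t(V_t+I)^{-1/2}\|_F^2=O(\log T). \tag{10}$$
With $d=\sum_{k<t}|\delta_kx_k|^2$, expanding $e_k=\delta_kx_k+\eta_k$ and using (7) gives
$$\sum_{k<t}|e_k|^2\ge d-O\Big(\sqrt{(1+d)\log(T(1+d))}\Big).$$
So $d=O(\mathcal R_t+\log T)$. Completing a square gives
$$X_t\succeq\sum_{k<t-1}w_kw_k^\top-S_{t-1}(V_{t-1}+I)^{-1}S_{t-1}^\top-\theta^\star\theta^{\star\top}\succeq\tfrac t2\Sigma_w .$$
The bound on $\bar\delta_t$ follows from $N_t\succeq0$.

(b) Choose $r_0>0$ such that $\psi(\theta^\star+\Delta)\ge\psi(\theta^\star)+1$ when $\|\Delta\|_F=r_0$. By (10), on this sphere the objective (2) exceeds its value at $\theta^\star$ by at least
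$$\|\Delta V_t^{1/2}\|_F^2-2\langle\Delta,S_t\rangle+\lambda_t\ \ge\ \tfrac12(\sigma_{\min}(V_t)-1)r_0^2+\lambda_t-O(\log T)>0 .$$
By convexity every minimizer lies inside the sphere. The equation is the optimality condition. Subgradients of a finite convex function are locally bounded, and they converge to the gradient at a point of differentiability.

(c) Multiplying the equation on the right by $[I\ \ 0]^\top$ turns its left side into $(\Delta_M+\Delta_B\bar\delta_t)X_t$. Multiplying by $\bar C=C_{K^\star+\bar\delta_t}$ turns it into $\Delta_BN_t$, because $\bar C^\top z_k$ is the regression residual. The noise terms are bounded by (10), using $\bar C^\top V_t\bar C=N_t$. □

**Rescaling.** For $0<\alpha<3/4$, put $h=T^{-\alpha/3}$. Then $T^{1-2\alpha/3}=Th^2$ and $T^{1-\alpha}=Th^3$. We will often use that $\sqrt T\,h^2$ is a positive power of $T$.

Assume **A4** and $\mathcal R_T=O(Th^2)$. A *block* runs from one update to the next, or to $T$. Call a block of length $\ell$ *regular* if it starts after $T/\log T$, has $\ell\ge\log^2T$, and its sums satisfy
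$$\sum|x_k-x_k^\star|^2\le\ell/\log T,\qquad \sum|\delta_kx_k|^2\le\ell h^2\log T.$$
For $s\in[0,1]$ and $t=\lfloor sT\rfloor$, define
$$\mathbf N_T(s)=\frac{H^{1/2}N_tH^{1/2}}{Th^2},\qquad \mathbf E_T(s)=\frac1{Th^2}\sum_{k<t}H^{1/2}e_ke_k^\top H^{1/2}.$$
Let $\mathbf D_T(s)=h^{-1}H^{1/2}\delta_t\Sigma^{1/2}$ if $t$ lies in a regular block, and $\mathbf D_T(s)=0$ otherwise. Note that $\operatorname{tr}\mathbf E_T(1)=\mathcal R_T/(Th^2)$.

**Lemma 3.** *The times outside regular blocks number $o(T)$ and contribute $o(T)$ to $\sum|x_k|^2$. On regular blocks, $\sum x_kx_k^\top=\ell(\Sigma+o(1))$ and $\delta_k=\widetilde O(h)$. The functions $\mathbf D_T$ are bounded in $L^2$. For fixed $s\in(0,1]$ and $s'\in(s,1]$,*
$$\mathbf N_T(s)=\mathbf E_T(s)-\frac1s\Big(\int_0^s\mathbf D_T\Big)\Big(\int_0^s\mathbf D_T\Big)^{\!\top}+o(1), \tag{11}$$
$$\mathbf E_T(1)-\mathbf E_T(s)\succeq\int_{s'}^1\mathbf D_T\mathbf D_T^\top-o(1)I. \tag{12}$$

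*Proof.* The count follows from Lemma 2(a) and Markov's inequality. The block averages follow from $\mathcal E_T$ and the first regularity inequality. Together with the bounds on $\sum|\delta_kx_k|^2$, they give $\delta_k=\widetilde O(h)$ and the $L^2$ bound. Similarly, $X_t=t\Sigma+o(T)$. Subtracting the regular blocks from $X_T$ bounds the energy at the other times.

Now consider $\sum_{k<t}e_kx_k^\top=\sum_{k<t}\delta_kx_kx_k^\top+\sum_{k<t}\eta_kx_k^\top$. The last sum is $o(Th)$. By Cauchy–Schwarz, so is the contribution to the middle sum of the irregular times and of the block containing $t$. Hence
$$H^{1/2}\Big(\sum_{k<t}e_kx_k^\top\Big)\Sigma^{-1/2}=Th\int_0^s\mathbf D_T+o(Th),$$
which gives (11).

For (12), expand $e_ke_k^\top$. The cross terms sum to $\widetilde O(\sqrt T h)=o(Th^2)$ by (7). Discard the terms $\eta_k\eta_k^\top$, and keep $\delta_kx_kx_k^\top\delta_k^\top$ only on regular blocks that start after $t$. □

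## A.4 Proof of Theorem 1

It suffices to show that any finite limit of $\mathcal R_T/(Th^2)$, along outcomes in $\mathcal E_T$, is at least $\mathcal C^\star$.

**The gain on a regular block.** Let $\tau$ be its update time, $\delta$ its gain error, and $\Delta=\widehat\theta_\tau-\theta^\star$. Lemma 2 applies with $U=\lambda_\tau g/2$, and $\bar\delta_\tau=\widetilde O(h)$. By (8),
$$\Delta_M=\widetilde O(h\|\Delta_B\|+h^2)\to0.$$
So $K^\star$ stabilizes $\widehat\theta_\tau$, and the gain is $K(\widehat\theta_\tau)$. Since $\delta=\widetilde O(h)$, Lemma 1 gives $\Delta=\widetilde O(h)$. Hence $\Delta_M=\widetilde O(h^2)$ and
$$H\delta=-\Delta_B^\top PM+\widetilde O(h^2).$$
Multiply on the left by $N_\tau$, and use (9) and $g\to\nabla\psi(\theta^\star)$. The error terms $\widetilde O(Th^4)$ and $\widetilde O(\sqrt Th)$ are both $o(Th^3)$. Thus, when $\lfloor sT\rfloor$ lies in this block,
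$$\mathbf N_T(\tau/T)\,\mathbf D_T(s)=cs^{1-\alpha}\Gamma+o(1). \tag{13}$$

**One singular direction.** Let $\sigma>0$ be a singular value of $\Gamma$, with unit singular vectors $y,v$ such that $\Gamma v=\sigma y$. Put
$$a_T=y^\top\mathbf D_Tv,\qquad b_T=y^\top\mathbf N_Ty,\qquad r_T=y^\top\mathbf E_T(1)y .$$
The functions $b_T$ are monotone and uniformly bounded. Along a subsequence, $b_T\to b\ge0$ pointwise, $a_T\to a$ weakly in $L^2$, and $r_T\to r$.

Apply Cauchy–Schwarz, in the semidefinite form $\mathbf N_T(\tau/T)$, to $y$ and $\mathbf D_T(s)v$. By (13) and $\mathbf N_T(\tau/T)\preceq\mathbf N_T(s)$,
$$(c\sigma s^{1-\alpha})^2\le c\sigma s^{1-\alpha}\,a_T(s)b_T(s)+o(1)\big(1+\|\mathbf D_T(s)\|\big)$$
at regular times. These have measure tending to one, and $a_T=0$ elsewhere. Since $a_Tb_T\to ab$ weakly, we obtain $ab\ge c\sigma s^{1-\alpha}$ almost everywhere. In particular, $a>0$ almost everywhere.

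Next evaluate (11) and (12) at $y$, using $|Y^\top y|\ge|y^\top Yv|$ for every $m\times n$ matrix $Y$. Weak lower semicontinuity of the $L^2$ norm, followed by $s'\downarrow s$, gives $b\le\Phi_r[a]$ on $(0,1)$. Therefore
$$a\,\Phi_r[a]\ge c\sigma s^{1-\alpha}\quad\text{a.e.}$$
Proposition 2, applied to $a/(c\sigma)^{1/3}$ and $r/(c\sigma)^{2/3}$, gives $r\ge\kappa_\alpha(c\sigma)^{2/3}$.

Finally, take a common subsequence for an orthonormal family of left singular vectors. The sum of the corresponding $r_T$ is at most $\operatorname{tr}\mathbf E_T(1)$, which proves the claim. □

## A.5 Proof of Theorem 2

Let $T_1,T_2$ be the ends of phases 1 and 2. The exploration has covariance at most $I$, and $T_2\le T/\log T$ for large $T$. So **A2** and **A4** hold.

With probability tending to one, $\mathcal E_T$ holds, all $w_t,\eta_t$ are $O(\sqrt{\log T})$, and $V_{T_1}/T_1$ is within $o(1)$ of a fixed positive definite matrix. By (10), we then have $\theta_1-\theta^\star=\widetilde O(T^{-1/4})$. For gains near $K^\star$, the matrix $P$ gives a common Lyapunov function. So $x_t=\widetilde O(1)$ as long as the gains after $T_1$ stay near $K^\star$.

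**(i)** Put $\mathbf N_0=\xi(c^2\Gamma\Gamma^\top)^{1/3}+\zeta I$, so that $H^{1/2}\Xi H^{1/2}\to\mathbf N_0$. Phase 1 and the gain error in phase 2 contribute $o(Th^2)$ to the regret. By the law of large numbers for $\eta_t$, we may also assume $\mathbf E_T(T_2/T)\to\mathbf N_0$.

We argue by induction over update times $\tau\ge T_2$. Suppose $\|\delta_k\|\le h\log T$ for $T_1\le k<\tau$, which is true for $\tau=T_2$. Then $\mathcal R_\tau=\widetilde O(Th^2)$ and $\sum_{k<\tau}e_kx_k^\top=\widetilde O(\sqrt T+\tau h)$. So $\bar\delta_\tau$ is bounded by a negative power of $T$.

At $\tau=T_2$, this gives $\mathbf N_T(T_2/T)\to\mathbf N_0$. By monotonicity, $\mathbf N_T(\tau/T)\succeq\mathbf N_0/2$ at every update. With $\Delta=\widehat\theta_\tau-\theta^\star$, equations (9) and (8) give $\Delta_B=O(h)$ and $\Delta_M=o(h)$. Then (6) and (9) give
$$h^{-1}H^{1/2}\delta_\tau\Sigma^{1/2}=c(\tau/T)^{1-\alpha}\,\mathbf N_T(\tau/T)^{-1}\Gamma+o(1). \tag{14}$$
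Thus $\delta_\tau=O(h)$, which closes the induction. Lemma 2(a) now gives $\sum_{k<T}|x_k|^2=O(T)$, so $\mathcal R_T=O(Th^2)$ and Lemma 3 applies.

Irregular times in phase 3 contribute $O(h^2)\cdot o(T)$ to the regret. Hence, for each $s>0$,
$$\mathbf E_T(s)=\mathbf N_0+\int_0^s\mathbf D_T\mathbf D_T^\top+o(1).$$
Take any subsequence along which the monotone functions $\mathbf N_T$ converge pointwise, to $\mathbf N$ say. By (14), $\mathbf D_T$ converges boundedly and in measure to $\mathbf D=cs^{1-\alpha}\mathbf N^{-1}\Gamma$. By (11), the limit solves (5). Uniqueness gives
$$\mathcal R_T/(Th^2)\to\operatorname{tr}\mathbf N_0+\int_0^1\|\mathbf D\|_F^2 .$$

Write $\Gamma=\sum_i\sigma_iy_iv_i^\top$ with $\sigma_i>0$, and let $\omega_i=(c\sigma_i)^{2/3}$. Substitution shows that (5) is solved by $\mathbf D=\sum_i\sqrt{\omega_i}\,a_{\xi+\zeta/\omega_i}\,y_iv_i^\top$. The limit therefore equals
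$$\sum_i\omega_iF(\xi+\zeta/\omega_i)+(m-\operatorname{rank}\Gamma)\zeta .$$
The claim follows from the continuity of $F$.

**(ii)** Here $\lambda_\tau=O(T^{1/4})$ and $\|V_\tau^{-1}\|=O(T^{-1/2})$ for $\tau\ge T_1$. Suppose the gain errors between $T_1$ and $\tau$ are at most $T^{-1/5}$. Then Lemma 2(b) and (10) give
$$\widehat\theta_\tau-\theta^\star=(S_\tau-\tfrac12\lambda_\tau g)V_\tau^{-1}=\widetilde O(T^{-1/4}).$$
By induction, all gain errors after $T_1$ are $\widetilde O(T^{-1/4})$, and $\mathcal R_T=\widetilde O(\sqrt T)$. □

## A.6 Proof of Corollary 1

The first claim follows from Theorems 1 and 2. For the second, every policy satisfies
$$[I\ \ {-\theta^\star}]\,(\widehat\Omega_T-\mathbb E\widehat\Omega_T)\,[I\ \ {-\theta^\star}]^\top=\frac1T\sum_{k<T}w_kw_k^\top-\Sigma_w .$$
Coverage forces the right side to be $O(\epsilon_T)=o(T^{-1/2})$. By the central limit theorem, this has probability tending to zero. □

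## A.7 Proof of Theorem 3

Suppose that $\mathcal R_T=o(Th^2)$ along some sequence of outcomes in $\mathcal E_T$. We will deduce $\Gamma=0$. Put $\Lambda=\mathcal R_T+Th^3$, so that $\Lambda=o(Th^2)$.

**Choice of a block.** Since $\|V_T\|=O(T)$, there are $O(\log T)$ blocks. Remove the last step of each and intersect it with $[T/2,T)$. Discard the resulting intervals with length $\ell<T/\log^2T$ or with $\sum|x_k-x^\star_k|^2>\ell/\log T$.

The remaining intervals have total length at least $T/3$, and each has $\sum x_kx_k^\top=\ell(\Sigma+o(1))$. By Lemma 2(a), one of them has a gain $K=K^\star+\delta$ with $\|\delta\|^2=O(\Lambda/T)$.

Let $\tau$ be its update time and $t'$ the last time of its block. The update rule gives $\det W_{t'}\le2\det W_\tau$, hence $W_{t'}\preceq2W_\tau$. Since $X_{t'}\succeq\frac T4\Sigma_w$ and $\|W_\tau\|=O(\tau+\Lambda)$, the ratio $\tau/T$ is bounded away from zero. We now drop the subscript $\tau$. In particular, $Th^3=O(\lambda)$ and $\lambda=o(T)$.

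Write $|v|_W^2=v^\top Wv$. On the chosen interval, $z_k=L_Kx_k+[0\ \ \eta_k^\top]^\top$. Summing $(v^\top z_k)^2$ over it gives, for a constant $c_1>0$,
$$2|v|_W^2\ge c_1\ell\,|L_K^\top v|^2-\widetilde O(\sqrt T)\,|L_K^\top v|\,|v|.$$
We also have $|v|^2\le|v|_W^2/\mu_0$, and $C_K^\top z_k=e_k-\delta x_k$ for all $k$. Therefore
$$\|L_K^\top W^{-1/2}\|=\widetilde O(T^{-1/2}),\qquad \|C_K^\top WC_K\|=O(\Lambda). \tag{15}$$

**The optimistic model is consistent.** By Lemma 2, $\widehat\theta$ is bounded and $(\widehat\theta-\theta^\star)_M\to0$. The matrix $D=\widetilde\theta-\widehat\theta$ is bounded, and
$$\|D_MX^{1/2}\|_F\le\beta+O(\sqrt\Lambda)=o(\sqrt T).$$
So $D_M\to0$. Since $\delta\to0$, Lemma 1 gives $\widetilde\theta\to\theta^\star$. In particular, $\widetilde\theta$ is eventually interior to $\Theta$.

**Optimism barely moves the estimate.** Tildes denote evaluation at $\widetilde\theta$. The formula for $dP$ in the proof of Lemma 1 gives $\nabla J(\widetilde\theta)=2\widetilde P\widetilde M\widetilde\Sigma L_K^\top\ne0$. We claim that
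$$DW=-\nu\nabla J(\widetilde\theta),\qquad C_K^\top WC_K\succeq c_2\nu I \tag{16}$$
for some $\nu\ge0$ and a constant $c_2>0$. If $D=0$, take $\nu=0$. Otherwise the ellipsoid constraint is active and has nonzero gradient, and the first identity is the Lagrange condition, with $\nu>0$.

Every direction $Y=EC_K^\top$ is tangent to the ellipsoid, since $\nabla J(\widetilde\theta)C_K=0$. The second-order necessary condition therefore gives
$$\nu\,\nabla^2J(\widetilde\theta)[Y,Y]+\|YW^{1/2}\|_F^2\ge0 .$$
On each system $\theta_s=\widetilde\theta+sY$, the gain $K$ has closed loop $\widetilde M$ and cost $J(\widetilde\theta)$. Completing the square in the Riccati equation gives
$$J(\widetilde\theta)-J(\theta_s)=\|H(\theta_s)^{1/2}(K-K(\theta_s))\widetilde\Sigma^{1/2}\|_F^2 .$$
By (6), applied at $\widetilde\theta$,
$$\nabla^2J(\widetilde\theta)[Y,Y]=-2\|\widetilde H^{-1/2}E^\top\widetilde P\widetilde M\widetilde\Sigma^{1/2}\|_F^2\le-c_2\|E\|_F^2.$$
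This proves (16). By (15), $\nu=O(\Lambda)$.

Decompose any vector as $v=L_Kv_1+C_Kv_2$. By (15), $|v_1|=\widetilde O(T^{-1/2})|v|_W$. By (16) and $\|W\|=O(T)$,
$$\sqrt{c_2\nu}\,|v_2|\le|C_Kv_2|_W\le|v|_W+O(\sqrt T)|v_1|=\widetilde O(1)|v|_W .$$
Hence $\sqrt\nu\,\|W^{-1/2}\|=\widetilde O(1)$, and
$$\|D\|=\nu\|\nabla J(\widetilde\theta)W^{-1}\|=\widetilde O(\sqrt{\nu/T})\to0.$$
Thus $\widehat\theta\to\theta^\star$ and $g\to\nabla\psi(\theta^\star)$.

**Conclusion.** The error $\Delta=\widetilde\theta-\theta^\star$ satisfies $\Delta V=S-U$ with
$$U=\tfrac\lambda2g+\nu\nabla J(\widetilde\theta)+\mu D.$$
By (8) and Lemma 1, $\|\Delta_B\|=O(\sqrt{\Lambda/T}+\lambda/T)$. With $\bar C=C_{K^\star+\bar\delta}$, we have $L_K^\top\bar C=(\delta-\bar\delta)^\top=O(\sqrt{\Lambda/T})$. Now (9) gives
$$\tfrac\lambda2\|g\bar C\|=O\big(\Lambda^{3/2}T^{-1/2}+\Lambda\lambda/T\big)+o(\mu)+\widetilde O(\sqrt\Lambda)=o(\lambda).$$
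In the limit, $\nabla\psi(\theta^\star)C_{K^\star}=0$. By (3) this means $\Gamma=0$, a contradiction. □
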